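# Order-Six Local Frames Determine Connected Molecules and Crystals up to Rotor Twists

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks for potential energy surfaces pass tensors of bounded order between atoms that lie within a cutoff. Wang and Zhang proved that message passing encodes a connected molecule injectively if every atom has a non-degenerate local frame. We remove this assumption and determine exactly what is lost. For every tensor order $L\ge 6$, the features available to a single atom determine the whole connected structure, with one exception. If deleting the atoms on a line leaves pieces that each have more than $L$-fold rotational symmetry about that line, these pieces can be turned independently without detection. The theorem covers finite and infinite structures, and it needs no genericity, no bound on the number of neighbors and no enlargement of the cutoff. In particular, order six identifies every connected crystal. The statement fails at order five, both for molecules and for crystals. We also obtain the exact order needed for completeness at any given minimum interatomic distance.

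## 1 Introduction

The potential energy surface (PES) of an atomic system governs its structure and its motion. Graph neural networks (GNNs) are now a standard way to learn it. To keep their cost linear in the number of atoms, they restrict messages in two ways. Messages travel only between atoms closer than a cutoff $r_c$, and they are spherical tensors of order at most $L$ [2–5]. A basic question is which geometric information survives both restrictions.

Wang and Zhang [1] gave an answer in terms of local frames. If each atom carries an equivariant basis of $\mathbb R^3$, neighbors can translate their descriptions into each other's coordinates. Connectivity of the cutoff graph then suffices to recover the molecule [1, Theorem 4.2]. However, a symmetric environment has no such basis. Symmetric sites are common in equilibrium geometries and in crystals. Moreover, the low-order moments of an environment can vanish without any symmetry. Later guarantees avoid these cases by assuming generic positions [7], by connecting all pairs of atoms [11], or by letting the order grow with the number of neighbors [12].

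We keep connectivity as the only assumption. In place of one frame per atom, we study the set of all frames that the atom's features cannot tell apart. A finite set of frames turns out to be as good as a single frame. At order six, an infinite set forces the neighbors of the atom to be so crowded that they are also neighbors of each other. They then exchange the information that the central atom could not carry. This fails only when a true symmetry axis runs through every piece of the structure.

The outcome is an exact description of the expressivity of message passing for all $L\ge6$ (Theorem 6.1). The threshold six is optimal (Section 7).

## 2 Preliminaries

**Structures.** A *structure* $X$ is a set of atoms with distinct positions $x_i\in\mathbb R^3$ and species from a finite list. Every bounded set contains finitely many atoms. A *molecule* is a finite structure. A *crystal* is a structure invariant under two linearly independent translations.

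Put $\vec r_{ij}=x_j-x_i$ and $r_{ij}=|\vec r_{ij}|$. Atoms are *adjacent* if $0<r_{ij}<r_c$. Connectivity always refers to this cutoff graph. Rigid motions preserve orientation, and congruences preserve species. Reflections are treated in Appendix B.

**Order-$L$ GNN.** Let $V_l$ be the representation of $\mathrm{SO}(3)$ on real spherical harmonics of degree $l$. An *order-$L$ space* is a finite direct sum of spaces $V_l$ with $l\le L$. Fix a continuous weight $w$ that is positive on $[0,r_c)$ and zero elsewhere. An *order-$L$ network* starts from the one-hot species $h_i^{(0)}$ and applies finitely many layers

$$
h_i^{(t+1)}=\Big(h_i^{(t)},\ \sum_{j\ne i} w(r_{ij})\,M_t\big(h_i^{(t)},h_j^{(t)},\vec r_{ij}\big)\Big).\tag{1}
$$

Each $M_t$ is an equivariant polynomial map into an order-$L$ space. We write $h_i$ for the final feature. A *site energy* is an invariant polynomial of $h_i$, and the energy of a molecule is the sum of its site energies. Finitely many networks can be run in parallel as one network.

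The messages need no hidden angular frequencies above $L$. In coordinates aligned with $\vec r_{ij}$, as in [4], a message is a sum of products of components whose $\mathrm{SO}(2)$ weights lie in $[-L,L]$. The total weight of each product also lies in this interval. Multiplying in a factor of opposite sign whenever one remains keeps every partial product in the interval.

**Frame.** Fix $L$. For atoms $i,i'$ of the same or different structures, and $g\in\mathrm{SO}(3)$, write

$$
i\xrightarrow{g}i'\qquad\text{if } h_{i'}=g\,h_i\text{ for every order-}L\text{ network.}
$$

These arrows preserve species, and they can be composed and inverted. The *frame group* of $i$ is $K_i=\{g: i\xrightarrow{g}i\}$. The features of $i$ specify a frame exactly up to $K_i$.

**Lemma 2.1.** *For any finite set of atoms, there is one network such that $h_{j'}=gh_j$ is equivalent to $j\xrightarrow{g}j'$ for all $j,j'$ in the set and all $g$. Two atoms have equal site energies in all networks iff there is an arrow between them. If $K_i$ contains a rotation of order greater than $L$, it contains all rotations about the same axis.*

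By the classification of closed subgroups of $\mathrm{SO}(3)$, there are three kinds of atoms.

- **Framed:** $K_i$ is finite. It is cyclic $C_m$ or dihedral $D_m$ with $m\le L$, or one of the polyhedral rotation groups $T,O,I$.
- **Axial:** $K_i$ is $\mathrm{SO}(2)$ or $\mathrm{O}(2)$. The *axis* of $i$ is the line through $x_i$ in the distinguished direction.
- **Isotropic:** $K_i=\mathrm{SO}(3)$.

Axial and isotropic atoms are called *degenerate*.

**Spindle.** The exceptional structures are the following.

**Definition 2.2.** Let $\ell$ be a line through an atom of a connected structure $X$. The *rotors* are the connected components of $X\setminus\ell$. We call $X$ an *$L$-spindle* with axis $\ell$ if every rotor is mapped onto itself, preserving species, by a rotation about $\ell$ of order greater than $L$. A *twist* of an $L$-spindle turns each rotor about $\ell$ by its own angle, such that the atoms stay distinct and the cutoff graph is unchanged.

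For example, two non-adjacent regular heptagons threaded on a chain of atoms form a 6-spindle. If there is at most one rotor, every twist is a rigid motion.

## 3 Related work

We group earlier expressivity results by the restriction they relax.

**All pairs of atoms.** Distance-based message passing is incomplete even on the complete graph [8]. Networks that store features for pairs of atoms are complete there [9, 10]. Dym, Amir, Dang and Morris [11] recently proved that per-atom scalar and vector features also suffice on the complete graph. Their proof uses Leech's classification of balanced configurations [18].

**Unbounded order.** Tensor field networks are universal when their order is unrestricted [13]. The geometric Weisfeiler–Leman test of Joshi et al. [6] passes unrestricted geometric objects along edges. Sverdlov and Dym [7] show that such maximally expressive networks separate the point clouds of connected graphs, and they note that realizing this power may be expensive. Hordan, Derksen, Petrache and Dym [12] obtain completeness for MACE under locality assumptions, with order quadratic in the neighborhood size. Their result concerns a specific architecture, whereas (1) allows any polynomial message.

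**Generic positions.** Vector features suffice on connected graphs when frames exist [1] or positions are generic [7]. On symmetric inputs, low-order features vanish [6, 14]. We use this known effect for our counterexamples.

Our theorem differs from these results in three ways.

- It holds on the given cutoff graph for every configuration.
- The order is an absolute constant, and this constant is optimal.
- It lists all indistinguishable pairs.

**Ideas used in the proofs.** Set-valued frames appear in frame averaging [15]. Propagating an isometry from neighbor to neighbor is the method of [1] and of the local criterion of Delone, Dolbilin, Shtogrin and Galiulin [19]. The design bounds in Lemma A.1 are standard arguments from [16, 17]. Descent to shorter distances appears in Leech's work [18] and in the classical proof of the crystallographic restriction.

## 4 What does a finite set of frames determine?

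This section shows that framed atoms lose no information, and then describes what degenerate atoms can hide. All proofs are given in Appendix A.

### 4.1 Messages impose a balance condition

For directed edges $e=(i,j)$ and $e'=(i',j')$, write $e\xrightarrow{a}e'$ if

$$
i\xrightarrow{a}i',\qquad j\xrightarrow{a}j',\qquad \vec r_{i'j'}=a\,\vec r_{ij}.
$$

Let $K_e=\{a:e\xrightarrow{a}e\}$. For a $K_e$-fixed vector $\tau$ in an order-$L$ space and an atom $u$, define

$$
S_u(e,\tau)=\sum_{e'\text{ leaving }u,\ \ e\xrightarrow{a}e'} a\tau .
$$

There is one term for each edge $e'$ that receives an arrow from $e$. The term does not depend on the choice of $a$.

**Lemma 4.1.** *If $u\xrightarrow{g}u'$, then $S_{u'}(e,\tau)=g\,S_u(e,\tau)$. In particular, $S_u(e,\tau)$ is fixed by $K_u$.*

The reason is that one more layer could compute $S_u(e,\tau)$ to any accuracy.

### 4.2 Passing information across framed atoms

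A *framed component* is a connected component of the subgraph on the framed atoms.

**Theorem 4.2.** *Let $L\ge6$, let $i$ be framed, and let $i\xrightarrow{g}i'$. Let $\gamma$ be the rigid motion with linear part $g$ that sends $x_i$ to $x_{i'}$. Then $\gamma$ maps the framed component $Y$ of $i$ onto that of $i'$. It also maps the atoms adjacent to $Y$ onto the atoms adjacent to $\gamma Y$. Every atom $j$ in or adjacent to $Y$ satisfies $j\xrightarrow{g}\gamma j$.*

Thus the recovery argument of [1] survives any finite ambiguity of the frames.

### 4.3 What a degenerate atom can hide

**Proposition 4.3.** *Let $L\geq 0$ and $B\subseteq X$. Form $X'$ by moving each component $Y$ of $X\setminus B$ by a rigid motion $\gamma_Y$ that fixes the atoms of $B$ adjacent to $Y$. Assume that the cutoff graph is unchanged. For each $b\in B$, let $G_b$ be a closed subgroup of $\mathrm{SO}(3)$ containing the linear parts of $\gamma_Y$ for all $Y$ adjacent to $b$.*

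*If $G_b\subseteq K_b$ for all $b\in B$, in both $X$ and $X'$, then corresponding atoms have equal site energies in every order-$L$ network. In particular, twisting an $L$-spindle changes no site energy.*

The proof uses only equivariance and the bound on the order. Our counterexamples therefore also apply to non-polynomial messages and to equivariant node updates.

## 5 When does a frame stay degenerate?

Throughout this section, $L\ge6$. We first show that an axial atom sees its neighbors in dense rings.

**Lemma 5.1.** *Let $b$ be axial, and let $e$ be an edge leaving $b$ with $K_e$ finite. Let $A_0$ be the set of rotations $a$ about the axis direction such that $e\xrightarrow{a}e'$ for some $e'$ leaving $b$. Then $A_0$ is finite, and consecutive angles in $A_0$ differ by at most $2\pi/7$. Every finite group of rotations about the axis that contains $A_0$ has order greater than $L$.*

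Since $2\pi/7<\pi/3$, consecutive atoms of a ring are closer to each other than to $b$. A descent on edge lengths gives the next statement.

**Lemma 5.2.** *Two adjacent degenerate atoms are both axial, and the line through them is the axis of both.*

An isotropic atom is therefore surrounded by framed atoms. A packing argument shows that this is impossible.

**Lemma 5.3.** *An atom with a neighbor is not isotropic.*

Together, these lemmas locate all degenerate atoms.

**Theorem 5.4.** *Let $X$ be connected, with at least two atoms. Either every atom is framed, or $X$ is an $L$-spindle with an axis $\ell$ such that the degenerate atoms are exactly the atoms on $\ell$. In the second case, they are all axial with axis $\ell$.*

Hence **at order six, only an actual symmetry axis can keep a frame degenerate.**

## 6 GNN with order-six frames

We can now state the main result.

**Theorem 6.1.** *Let $L\ge6$. Let $X$ and $X'$ be connected structures, with $i\in X$ and $i'\in X'$. The following are equivalent.*

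1. *The atoms $i$ and $i'$ have equal site energies in every order-$L$ network.*
2. *A rigid motion maps $X$, or a twist of $X$ if it is an $L$-spindle, onto $X'$ and sends $i$ to $i'$.*

**Molecules.** For molecules of bounded size, one network suffices, and separation gives approximation.

**Corollary 6.2.** *Let $L=6$.*

(a) *Two connected molecules have equal energies in all networks iff they are congruent up to a twist.*

(b) *For each $N$, there is one network of depth at most $18N$, with finitely many invariant outputs per atom, whose outputs at $i$ and $i'$ agree exactly in case 2 of Theorem 6.1. This holds for all connected molecules with at most $N$ atoms.*

(c) *A continuous function on a compact set of connected $N$-atom molecules is a uniform limit of network energies iff it takes equal values on molecules that are congruent up to a twist.*

**Crystals.** Here there is no exception.

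**Corollary 6.3.** *The order-six site energies of any one atom determine a connected crystal, among all connected structures, up to a rigid motion.*

**Frames.** The next statement replaces the non-degeneracy assumption of [1].

**Corollary 6.4.** *Let $L=6$, and let $X$ be connected and not a 6-spindle. Then $K_i$ is exactly the group of rotations about $x_i$ that preserve $X$. Thus every atom obtains a set of at most 60 frames, and it obtains a single frame whenever its site has no rotational symmetry.*

**The exact order.** A lower bound on interatomic distances limits the symmetry of a rotor.

**Corollary 6.5.** *Let $0<\delta<r_c$. Order-$L$ networks distinguish all non-congruent connected molecules with interatomic distances at least $\delta$ if and only if*

$$
L\ \ge\ k^*:=\max\{k\ge 2:\ 2r_c\sin(\pi/k)>\delta\}.
$$

The value $k^*$ is asymptotic to $2\pi r_c/\delta$. Every order beyond six serves only to detect twists of spindles.

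## 7 Examples

Both examples show that six is optimal. We take $r_c=1$, one species, and $1\le L\le5$.

### 7.1 An icosahedral molecule

Place an atom at the origin. For each of the twelve unit vertices $u$ of an icosahedron, add an *arm*. It consists of an atom at $0.99u$ and a regular pentagon of radius $0.1$, centered at $1.9u$ and perpendicular to $u$. Choose the angle $\alpha$ of one pentagon freely, and obtain the others by the rotation group $I$.

This gives a connected molecule $X_\alpha$ with 73 atoms. The arms are mutually non-adjacent, since the inner atoms are more than $1.04$ apart.

The group $I$ fixes no nonzero harmonic of degree $1,\dots,5$, so the central atom is isotropic. Apply Proposition 4.3 with $B$ the central atom and $G_b=\mathrm{SO}(3)$. All $X_\alpha$ have the same site energies. They are not all congruent, because the distance from a pentagon to the nearest inner atom of another arm varies with $\alpha$.

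No $X_\alpha$ is an $L$-spindle. If a line passes through the origin, some arm is disjoint from it, and that arm has no rotational symmetry about the line. If a line misses the origin, any symmetry of the rotor containing the origin must fix the origin, which is its only atom of degree at least ten. So no nontrivial rotation about the line preserves that rotor.

### 7.2 A pillared crystal

Let $\Lambda$ be a triangular lattice of spacing $0.9$. Place a copy of $\Lambda$ at each height in $3.6\mathbb Z$. Over each point of $4\Lambda$, build a pillar with atoms at all heights in $0.9\mathbb Z$. Around each pillar atom at a height in $1.8+3.6\mathbb Z$, place a horizontal regular hexagon of radius $0.5$. All hexagons make the same angle $\alpha$ with $\Lambda$.

The crystal is connected, and each hexagon is adjacent only to its center. Every pillar is a six-fold axis, so the frame groups of the centers contain $\mathrm{SO}(2)$. By Proposition 4.3, the site energies do not depend on $\alpha$. However, the least distance between different hexagons is $2.6$ for $\alpha=0$ and is larger for $\alpha=\pi/6$. Thus Corollary 6.3 fails at order five.

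## 8 Conclusion

We have determined the expressivity of equivariant message passing on connected cutoff graphs for every order $L\ge6$. Rotor twists are the only invisible changes, crystals have none, and order five is insufficient.

These are existence results. We do not bound the width or the polynomial degree of the messages, and we make no claim about a particular trained model. Our depth bound is linear in the number of atoms, whereas [1] needs only the graph diameter when frames exist. Improving the depth and classifying the additional failures at orders below six remain open.

## A Proofs

### A.1 Proof of Lemma 2.1

For a given network, $\{g:h_{j'}=gh_j\}$ is a real algebraic subset of $\mathrm{SO}(3)$. Running networks in parallel intersects these subsets. By the Hilbert basis theorem, the intersection over all networks equals a finite intersection. There are finitely many pairs $j,j'$, so one network serves for all of them. We call such a network *exact* on the given atoms.

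The second claim follows by applying an exact network, because invariant polynomials separate the orbits of a compact group.

For the last claim, decompose an order-$L$ space under rotations about an axis. The weights lie in $[-L,L]$. A rotation of order greater than $L$ therefore fixes only vectors of weight zero. ∎

### A.2 Proof of Lemma 4.1

Take a network that is exact on $u$, $u'$, their neighbors and the ends of $e$. For an edge $f=(i,j)$ among these atoms, put $y_f=(h_i,h_j,\vec r_{ij})$. Then $e\xrightarrow{a}f$ iff $y_f=ay_e$.

Let $\Omega$ be the union of the finitely many $\mathrm{SO}(3)$-orbits of the $y_f$, and let $d$ be the length of $e$. On $\Omega$, define $M(ay_e)=a\tau/w(d)$, and set $M=0$ on the other orbits. This map is well defined, continuous and equivariant.

Approximate $M$ uniformly on $\Omega$ by polynomials, and average them over $\mathrm{SO}(3)$. The averages are admissible messages and still converge to $M$. Append one of them as a new layer. Since $u\xrightarrow{g}u'$, the aggregated message at $u'$ is $g$ times that at $u$. In the limit, these messages are $S_{u'}(e,\tau)$ and $S_u(e,\tau)$. ∎

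### A.3 Proof of Theorem 4.2

Put $K=K_i$. Every real irreducible representation of $K$ occurs in some $V_l$ with $l\le L$. For $C_m$ and $D_m$, degrees up to $\max(1,m/2)$ suffice. For the polyhedral groups, the usual branching rules give the following lists.

| Group | $V_0$ | $V_1$ | $V_2$ | $V_3$ |
|---|---|---|---|---|
| $T$ | $A$ | $T$ | $E+T$ | $A+2T$ |
| $O$ | $A_1$ | $T_1$ | $E+T_2$ | $A_2+T_1+T_2$ |
| $I$ | $A$ | $T_1$ | $H$ | $T_2+G$ |

Each row contains all real irreducible representations of its group.

Let $e=(i,j)$ be an edge. The permutation representation $\mathbb R[K/K_e]$ therefore embeds $K$-equivariantly in an order-$L$ space. Let $\tau$ be the image of the identity coset. Then $\tau$ is $K_e$-fixed, and the vectors $a\tau$, for $aK_e\in K/K_e$, are linearly independent.

An arrow from $e$ to an edge leaving $i$ has its label in $K$. An arrow to an edge leaving $i'$ has its label in $gK$. In both cases the label determines the edge, since atoms have distinct positions. Hence

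$$
S_i(e,\tau)=\sum_{aK_e\in C}a\tau,\qquad S_{i'}(e,\tau)=g\sum_{aK_e\in C'}a\tau
$$

for subsets $C,C'$ of $K/K_e$. Lemma 4.1 and linear independence give $C=C'$.

The identity coset lies in $C$, so $e\xrightarrow{g}e'$ for an edge $e'$ leaving $i'$. Thus $\gamma j$ is an atom adjacent to $i'$, and $j\xrightarrow{g}\gamma j$.

If $j$ is framed, repeat the argument at $j$, with the same $g$ and $\gamma$. Arrows conjugate frame groups, so they preserve the kind of an atom. Induction along paths gives one inclusion for each of the asserted sets. The inverse arrow gives the other. ∎

### A.4 Proof of Proposition 4.3

Let $g_Y$ be the linear part of $\gamma_Y$, and mark features in $X'$ by a prime. We prove by induction on the layer that $h'_b=h_b$ for $b\in B$ and $h'_j=g_Yh_j$ for $j\in Y$.

Consider $j\in Y$. Every input of every message into $j$ is transformed by $g_Y$. This includes the feature of an adjacent $b\in B$, because $G_b$ fixes it. So the claim holds at $j$ in the next layer.

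At $b\in B$, each incoming message is transformed by some element of $G_b$. Its average over $G_b$ is therefore unchanged. In both structures, the sum of the messages is $G_b$-fixed, so it equals the sum of these averages. This completes the induction.

Now let $X$ be an $L$-spindle, and take $B=X\cap\ell$. A second induction shows two facts: features on $\ell$ are fixed by all rotations about $\ell$, and features in each rotor are equivariant under that rotor's symmetry. Indeed, the total message from one rotor to an atom on $\ell$ is fixed by a rotation of order greater than $L$, so it has weight zero. Messages between atoms on $\ell$ also have weight zero. The assertion for rotors follows from equivariance of the messages.

The same holds for every twist of $X$. We may therefore take $G_b=\mathrm{SO}(2)$. ∎

### A.5 Four facts about circles and spheres

Define $\theta_0$ by $\cos(\theta_0/2)=7/8$. Then $\theta_0\approx57.9^\circ$ and $\cos\theta_0=17/32$. Two points of a sphere are *close* if their angle at the center is at most $\theta_0$. On a sphere of radius $d$, close points are at distance at most $\lambda d$, where $\lambda=\sqrt{15}/4<1$.

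**Lemma A.1.**

(a) *Among any 16 points of a sphere, two are close.*

(b) *Let $H\le\mathrm{SO}(3)$ be closed, and let $g_1,\dots,g_n\in\mathrm{SO}(3)$ with $n\ge1$. Suppose that $\sum_k g_k\tau=0$ for all $H$-fixed $\tau\in V_l$ with $1\le l\le6$. Then the number of distinct cosets $g_kH$ is at least $\sum_{l\le3}(2l+1)\dim V_l^H$. This bound is 16 for $H=\mathrm{SO}(2)$ and 8 for $H=T$.*

(c) *Every unit vector is close to a point of any given orbit of $O$ or $I$ on the unit sphere.*

(d) *Suppose a nonempty finite set of angles satisfies $\sum_\theta e^{\mathrm i m\theta}=0$ for $1\le m\le6$. Then its consecutive gaps are at most $2\pi/7$.*

*Proof.* (a) A closed cap of angular radius $\theta_0/2$ covers $1/16$ of the sphere. Sixteen disjoint closed caps of this size would cover the sphere, which contradicts its connectedness.

(b) Consider the functions on $\mathrm{SO}(3)/H$ spanned by $g\mapsto\langle\sigma,g\tau\rangle$, with $\sigma\in V_l$, $\tau\in V_l^H$ and $l\le3$. This space has the stated dimension. If there were fewer cosets, a nonzero function $f$ in it would vanish at every $g_k$. But $f^2$ is a combination of such functions with $l\le6$. By hypothesis, its average over the $g_k$ equals its Haar integral, which is positive.

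(c) These groups fix no nonzero harmonic of degree 1, 2 or 3. Fix a unit vector $y$, and let $t=y\cdot u$ with $u$ uniform on the orbit. Then $\mathbb Et=\mathbb Et^3=0$ and $\mathbb Et^2=1/3$. For $c=1/\sqrt3$, we get $\mathbb E[(t-c)(t+c)^2]=0$. If $t<c$ always held, this would force $t=-c$, contrary to $\mathbb Et=0$. So $t\ge c>17/32$ at some point of the orbit.

(d) Suppose there is a longer gap. Rotate the set so that it avoids $[-\pi/7,\pi/7]$ and contains an angle that is not an odd multiple of $\pi/7$. The function

$$
f(\theta)=\frac{\cos^2(7\theta/2)}{\cos\theta-\cos(\pi/7)}
$$

is a trigonometric polynomial of degree six. It vanishes at the seven odd multiples of $\pi/7$, so its mean is zero. By hypothesis, its sum over the set is then zero. However, $f\le0$ on the set, with strict inequality at one point. ∎

### A.6 Proof of Lemma 5.1

Let $A$ be the set of all $a$ such that $e\xrightarrow{a}e'$ for some $e'$ leaving $b$. It is a finite union of cosets of $K_e$, so it is finite. Also $A\subseteq K_b$.

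For $\sigma\in V_L$, apply Lemma 4.1 to $\tau=\sum_{k\in K_e}k\sigma$. It shows that $\sum_{a\in A}a\sigma$ is fixed by all rotations about the axis.

Complexify, and choose $\sigma$ of weight $m$ with $1\le m\le L$. The elements of $A\setminus A_0$ reverse the axis, so they send $\sigma$ to weight $-m$. Taking the component of weight $m$ gives

$$
\sum_{a\in A_0}e^{\mathrm i m\theta_a}=0\qquad(1\le m\le L),
$$

where $\theta_a$ is the angle of $a$. Lemma A.1(d) bounds the gaps. If $A_0$ lay in a cyclic group of order $m\le L$, this sum would equal $|A_0|>0$. ∎

### A.7 Proof of Lemma 5.2

Call an edge $(b,j)$ *transverse* if both ends are degenerate and either $b$ is isotropic or $j$ is off the axis of $b$. We must show that there is no transverse edge.

Suppose $e=(b,j)$ is transverse and has length $d$. Put $x_b=0$. Call $j'$ a *member* if there is an arrow from $e$ to $(b,j')$. All members are degenerate and lie on the sphere of radius $d$. Close members are adjacent.

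We claim that some two close members form a transverse edge. Assume otherwise. Then any two close members are axial, and the line through them is the axis of both. A line meets a sphere in at most two points, so each member is close to at most one other member.

*Case 1: $b$ is axial.* The group $K_e$ is finite, since it lies in $K_b$ and fixes a vector off the axis. By Lemma 5.1, the members $ax_j$, for $a\in A_0$, form a ring with angular gaps at most $2\pi/7<\theta_0$. So $j$ is close to two other members, a contradiction.

*Case 2: $b$ is isotropic.* For each member $j'$, choose $a$ with $e\xrightarrow{a}(b,j')$. We use the following observation:

> If a vector $v\ne0$ is fixed by $K_e$, the vectors $av$ take at least 16 distinct values.

Indeed, let $H$ be the group of rotations about $v$. It contains $K_e$. By Lemma 4.1, $S_b(e,\tau)=0$ for every $H$-fixed harmonic $\tau$ of degree $1,\dots,6$. Now apply Lemma A.1(b).

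Taking $v=x_j$ and using Lemma A.1(a), we find two close members. We may take $j$ to be one of them. The axis of $j$ then cuts a chord from the sphere, and the midpoint $v$ of this chord is nonzero. The group $K_e$ fixes $x_j$ and preserves this axis, so it fixes $v$.

Arrows transport axes. Hence the axis of the member $ax_j$ cuts a chord with midpoint $av$. By the observation, we can choose 16 members with distinct midpoints. Two of them are close, so they have the same axis and the same midpoint. This contradiction proves the claim.

Thus a transverse edge of length $d$ yields another of length at most $\lambda d$, whose initial atom is at distance $d$ from the previous initial atom. Iteration produces arbitrarily short edges inside a bounded region. This is impossible, because that region contains finitely many atoms. ∎

### A.8 Proof of Lemma 5.3

Suppose $b$ is isotropic and $e=(b,j)$ is an edge. Put $x_b=0$, and define members as in A.7. They are framed by Lemma 5.2. Join two members when they are close, and call the resulting connected components *pieces*. Let $n$ be their number. Lemma A.1(a) gives $n\le15$.

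**The pieces are orbits of finite groups.** Suppose $(b,j_1)\xrightarrow{a}(b,j_2)$ for two members. The piece of $j_1$ lies in one framed component. By Theorem 4.2, each atom $k$ in this piece is sent by $a$ to an atom $ak$, with $k\xrightarrow{a}ak$. Since $a\in K_b$, we get $(b,k)\xrightarrow{a}(b,ak)$. So $ak$ is a member. Using the inverse arrow as well, we see that $a$ maps the piece of $j_1$ onto the piece of $j_2$.

Let $P$ be the piece of $j$, and define

$$
H=\{a: e\xrightarrow{a}(b,k)\text{ for some }k\in P\}.
$$

By the preceding paragraph, $H$ is a group. It contains $K_e$, acts transitively on $P$, and is finite because $K_e$ is finite.

Choose arrows from $e$, with labels $g_1,\dots,g_n$, into the $n$ pieces. The labels of all arrows from $e$ into the $k$-th piece form the coset $g_kH$. For an $H$-fixed $\tau$, we have $S_b(e,\tau)=|P|\sum_k g_k\tau$. Since $b$ is isotropic,

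$$
\sum_{k=1}^n g_k\tau=0\qquad(\tau\in V_l^H,\ 1\le l\le6).\tag{2}
$$

**No finite group is possible.** If $H$ is cyclic, it lies in a copy of $\mathrm{SO}(2)$. Then (2) and Lemma A.1(b) give $n\ge16$, a contradiction.

Otherwise $H$ fixes no nonzero vector, so every piece has centroid zero. Each piece then contains two points at an angle greater than $90^\circ$. Points in different pieces are not close. By Lemma A.1(a), $2n\le15$, so $n\le7$. Three cases remain.

- **$H$ is dihedral.** Let $\rho\in H$ reverse its main axis. If $\tau$ is fixed by all rotations about that axis, then $\tau+\rho\tau$ is $H$-fixed. By (2), the $2n$ elements $g_k,g_k\rho$ satisfy the hypothesis of Lemma A.1(b) for $\mathrm{SO}(2)$. Thus $n\ge8$.
- **$H=T$.** Lemma A.1(b) again gives $n\ge8$.
- **$H=O$ or $H=I$.** By Lemma A.1(c), every member is close to a point of $P$, so $n=1$. But $O$ fixes a nonzero harmonic of degree four, and $I$ fixes one of degree six. This contradicts (2). ∎

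### A.9 Proof of Theorem 5.4

We first record a form of the crystallographic restriction.

**Lemma A.2.** *A non-collinear structure $Y$ has at most one line about which it has a rotational symmetry of order at least seven.*

*Proof.* Call such a line a *high axis*. A rigid motion is determined by the images of three non-collinear atoms. Hence only finitely many rotational symmetries of $Y$ have an axis meeting a given bounded set.

Suppose $\ell_0\ne\ell_1$ are high axes, and choose $p_0\in\ell_0$ and $p_1\in\ell_1$. There is a symmetry $\rho$ about $\ell_0$ through an angle $2\pi/k$ with $k\ge7$. Then $\ell_2=\rho\ell_1$ is a high axis different from $\ell_1$. The point $p_2=\rho p_1$ lies on it, and

$$
|p_2-p_1|\le2\sin(\pi/7)\,|p_1-p_0|<0.87\,|p_1-p_0|
$$

unless $p_0=p_1=p_2$.

Iterate this construction. The points $p_n$ converge to a point $p$, and consecutive axes are different. Only finitely many high axes meet a ball around $p$, so eventually all $\ell_n$ pass through $p$. The symmetries fixing $p$ form a finite rotation group. Such a group has at most one axis of order at least seven, a contradiction. ∎

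Now suppose that $X$ has a degenerate atom. By Lemma 5.3, every degenerate atom is axial. Consider an edge $e=(b,j)$ from an axial atom to a framed atom. The group $K_e$ is finite, so Lemma 5.1 applies.

The atom $j$ is off the axis of $b$. Otherwise every element of $A_0$ would fix $e$, so $A_0$ would be a subgroup of $K_j$ of order greater than $L$. This contradicts Lemma 2.1.

Regard $A_0$ as a set of rotations about the axis of $b$. The atoms $aj$, for $a\in A_0$, are framed, and consecutive ones are adjacent. They therefore lie in a single framed component $Y$.

By Theorem 4.2, every $a\in A_0$ maps $Y$ onto itself, with $k\xrightarrow{a}ak$ for all $k\in Y$. The same holds for the group generated by $A_0$. This group is finite, because a circle contains finitely many atoms. Its order exceeds $L$ by Lemma 5.1.

By Lemma A.2, all degenerate atoms adjacent to $Y$ have the same axis. By Lemma 5.2, adjacent degenerate atoms also have the same axis. Since $X$ is connected, all degenerate atoms share one axis $\ell$. Moreover, every framed component has a symmetry of order greater than $L$ about $\ell$.

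A framed atom on $\ell$ would have this symmetry in its frame group, contrary to Lemma 2.1. Thus the framed components are exactly the rotors. ∎

### A.10 Proof of Theorem 6.1

Statement 2 implies statement 1 by equivariance and Proposition 4.3.

Assume statement 1. By Lemma 2.1, there is an arrow from $i$ to $i'$. Move $X'$ so that $x_i=x_{i'}$ and $i\xrightarrow{\mathrm{id}}i'$. The scalar case of Lemma 4.1 shows that $i$ is isolated iff $i'$ is, so we may assume that both have neighbors.

If all atoms of $X$ are framed, Theorem 4.2 and connectivity give $X=X'$.

Otherwise $X$ is a spindle as in Theorem 5.4, with axis $\ell$. Some degenerate atom of $X$ coincides in position with an atom of $X'$ and has an identity arrow to it. Indeed, we can take $i$ itself or, by Theorem 4.2, a neighbor of its framed component. Therefore $X'$ is also a spindle as in Theorem 5.4, with the same axis.

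**Matching the atoms.** For $u\in X$ and $u'\in X'$, write $u\approx u'$ if a rotation $a$ about $\ell$ sends $x_u$ to $x_{u'}$ and $u\xrightarrow{a}u'$. We have $i\approx i'$. We claim that if $u\approx u'$, each neighbor of $u$ is related by $\approx$ to a neighbor of $u'$.

For framed $u$, this is Theorem 4.2. For axial $u$, all rotations about $\ell$ lie in $K_u$, so $u\xrightarrow{\mathrm{id}}u'$. Let $e$ leave $u$, and let $v$ be a unit vector along $\ell$. Every arrow from $e$ to an edge leaving $u$ or $u'$ has a label $a$ with $av=\pm v$. There are two cases.

- If $K_e$ fixes $v$, apply Lemma 4.1 with $\tau=(1,v)\in V_0\oplus V_1$. It shows that the number of edges reached from $e$ with $av=v$ is the same at $u$ and at $u'$. This number is positive at $u$.
- If some element of $K_e$ reverses $v$, use $\tau=1$ to find an arrow from $e$ to an edge leaving $u'$. Composing with that element if necessary, we may arrange $av=v$.

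This proves the claim. By connectivity, and by exchanging the two structures, every atom of either structure is related to an atom of the other.

**Matching the rotors.** The atoms on $\ell$ now coincide, including their species. By Theorem 4.2, each rotor of either structure is a rotated copy of a rotor of the other.

Two distinct rotors of one structure cannot be rotated copies of each other. Indeed, every rotor contains a ring of radius less than $r_c$ with gaps at most $2\pi/7$, as shown in A.9. Any rotated copy of that ring meets it or is adjacent to it.

The rotors therefore correspond bijectively, and $X'$ is a twist of $X$. If $i$ lies in a rotor, we may use the identity rotation on that rotor, so $i$ is sent to $i'$. ∎

### A.11 Proofs of the corollaries

**Corollary 6.2(a).** Suppose the energies agree, and fix $i\in X$. Take a network that is exact on both molecules. Among the finitely many orbits of their features, an invariant polynomial can take the value one on the orbit of $h_i$ and zero on the others. The resulting energy is positive on $X$, and hence on $X'$. So $i$ has an arrow to an atom of $X'$, and Theorem 6.1 applies. The converse follows from Proposition 4.3.

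**Corollary 6.2(b).** Define arrows using only networks with at most $t$ layers. On two molecules with at most $N$ atoms each, these relations decrease with $t$. A strict decrease either splits an equivalence class of atoms or shrinks a frame group.

There are fewer than $2N$ splits. A frame group can shrink at most three times before it is finite. At order six it then has at most 60 elements, so it can shrink at most five more times. Hence the relations for $t$ and $t+1$ agree for some $t\le18N$.

For this $t$, the proof of Lemma 4.1 remains valid. The proof that statement 1 implies statement 2 uses only that lemma, Lemma 2.1 and the composition of arrows. So networks of depth at most $18N$ suffice.

To obtain a single network, pad smaller molecules with atoms whose edge weights are zero. Each site energy is a polynomial in finitely many variables: the species indicators, the vectors $\vec r_{jk}$ and the weights $w(r_{jk})$. Consider the ideal generated by the differences of site energies on two marked inputs, over all networks of depth at most $18N$. By the Hilbert basis theorem, finitely many of these differences generate it. Run the corresponding networks in parallel.

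**Corollary 6.2(c).** Necessity follows from (a). For sufficiency, let $f$ be the function and $\mathcal K$ the compact set. Site energies form an algebra of continuous functions on $\mathcal K\times\{1,\dots,N\}$ that contains the constants. By Theorem 6.1, the function $(X,i)\mapsto f(X)/N$ takes equal values at any two points that this algebra does not separate. The Stone–Weierstrass theorem approximates it uniformly by site energies. Summing over $i$ proves the claim.

**Corollary 6.3.** The degenerate atoms of a crystal form a set invariant under two independent translations. By Theorem 5.4, this set lies on a line, so it is empty. Lemma 2.1 and Theorem 4.2 now give the result.

**Corollary 6.4.** All atoms are framed by Theorem 5.4. By Theorem 4.2, every element of $K_i$ gives a symmetry of $X$ fixing $x_i$. The reverse inclusion is equivariance. The possible finite groups have at most 60 elements.

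**Corollary 6.5.** Since $\delta<r_c$, we have $k^*\ge6$. Every rotor contains an atom adjacent to an atom on the axis. Its distance from the axis is some $\rho$ with $0<\rho<r_c$. If the rotor has a symmetry of order $k\geq 2$, then

$$
\delta\le2\rho\sin(\pi/k)<2r_c\sin(\pi/k),
$$

so $k\le k^*$. For $L\ge k^*$, an $L$-spindle therefore has no rotors, and Theorem 6.1 gives separation.

For $L<k^*$, choose $\rho\in[\delta,r_c)$ with $2\rho\sin(\pi/k^*)\ge\delta$. Take a straight chain of spacing $\delta$ and length greater than $r_c$. Center a regular $k^*$-gon of radius $\rho$ at each end, perpendicular to the chain. This is a connected $L$-spindle with all distances at least $\delta$.

Its eclipsed and staggered twists have different multisets of interatomic distances, so they are not congruent. By Proposition 4.3, no order-$L$ network distinguishes them. ∎

## B Reflections

Consider $\mathrm O(3)$-equivariant networks whose features may have both parities in each degree up to $L$. Theorem 6.1 holds for these networks if rigid motions are allowed to include reflections.

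Such networks are in particular $\mathrm{SO}(3)$-equivariant, so twists remain invisible. For the other direction, take an $\mathrm{SO}(3)$ network $h$ and put $\bar h_i(X)=h_i(-X)$. The pair $(h_i,\bar h_i)$ is computed by the messages

$$
\big(M_t(h_i,h_j,\vec r_{ij}),\ M_t(\bar h_i,\bar h_j,-\vec r_{ij})\big).
$$

These messages are $\mathrm O(3)$-equivariant when inversion exchanges the two components. The sum and difference of the components are features of the two parities, with the same degrees as $h$.

Choose $h$ to be exact on the marked atoms of $X$, $-X$ and $X'$. If all $\mathrm O(3)$-invariant site energies agree at $i$ and $i'$, their pairs of features lie in the same $\mathrm O(3)$-orbit. Thus $i'$ receives an arrow from the marked atom of $X$ or of $-X$. Theorem 6.1 applies to that structure. ∎
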